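\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ai}{\mathcal A_\infty}
\newcommand{\ii}{\mathrm i}
\newcommand{\bn}{{\bm n}}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}

\title{Geometric means of multilevel block Toeplitz matrices:\\ spectral equivalence and the Muckenhoupt condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known distribution theorems for geometric means of Toeplitz matrices do not control the small eigenvalues or the conditioning. We study when the geometric mean $G(T_\bn(f),T_\bn(g))$ is spectrally equivalent to $T_\bn(\sqrt{fg})$, uniformly in $\bn$. We prove the equivalence for any number of levels, any block size and every monotone congruence-invariant mean that respects direct sums, the Karcher mean included, provided that the symbols satisfy the Muckenhoupt condition $\Ai$ on boxes. Scalar symbols of this class may vanish to arbitrarily high order on curves and surfaces, and block symbols need not commute. The condition is also necessary. For scalar symbols with $g\in\Ai$ and $f\ge0$ integrable and nonzero, the equivalence holds if and only if $f\in\Ai$. A block symbol with positive definite integral is in $\Ai$ if and only if the equivalence holds uniformly against all constant positive definite symbols. For one level we also characterize the equivalence for all pairs of scalar doubling symbols, which may vanish on sets of positive measure. For $\Ai$ symbols we deduce the exact order of the extreme eigenvalues of the mean.
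\end{abstract}

\section{Introduction}\label{intro}

The geometric mean of two Hermitian positive definite (HPD) matrices,
\[
G(A,B)=B^{1/2}(B^{-1/2}AB^{-1/2})^{1/2}B^{1/2},
\]
goes back to Pusz and Woronowicz \cite{PW} and is the central example in the theory of Kubo and Ando \cite{KA}. Its extensions to several matrices include the Ando--Li--Mathias mean \cite{ALM} and the Karcher mean \cite{LL}. When the arguments come from the discretization of differential or fractional operators, they are large, structured and ill-conditioned. Their mean is a dense matrix with no visible structure, and one would like to read its spectrum from the symbols of the arguments.

The theory of Generalized Locally Toeplitz (GLT) sequences does so at the level of distributions. If one of the two symbols is invertible almost everywhere (a.e.), the geometric mean of two HPD GLT sequences is a GLT sequence, whose symbol is the mean of the symbols; see \cite[Theorem 10.2]{GS} and \cite{AKS}. The same is true for the Karcher mean when all symbols are invertible a.e.\ \cite{FLST}. Degenerate symbols are the subject of the work of Ilyas, Khan, Loi and Serra-Capizzano \cite{IKLS}. For semi-infinite Toeplitz matrices with continuous positive symbols, the mean is Toeplitz up to a compact operator \cite{BIM}.

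A GLT relation determines a matrix only up to a term of small norm and a term of relatively small rank. Either term can change the small eigenvalues completely. For Toeplitz matrices these eigenvalues are governed by the zeros of the symbol \cite{BG,Serra}. In \cite[Section 4]{IKLS} it is asked which properties of this kind survive in a geometric mean. That work reports experiments on the minimal eigenvalue, on the conditioning and on the effect of vanishing regularizations, and leaves their theoretical study open.

A single relation controls all these quantities. It is the spectral equivalence
\begin{equation}\label{eq:goal}
T_\bn(\sqrt{fg})\ \le\ G(T_\bn(f),T_\bn(g))\ \le\ K\,T_\bn(\sqrt{fg})\qquad\text{for all }\bn,
\end{equation}
in the L\"owner order, with $K$ independent of $\bn$. The left inequality always holds, by a theorem of Ando \cite{Ando}. The right one is obvious if $f/g$ is bounded above and below, so the question concerns symbols with different zeros or poles.

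Since the geometric mean computes the interpolation norm between two Hilbert norms \cite{McC}, \eqref{eq:goal} is a statement on the interpolation of weighted spaces of polynomials. For mass and stiffness matrices, equivalences of this type underlie the discrete fractional Sobolev norms of \cite{AL}. The closest general result is due to Cwikel, McCarthy and Wolff \cite{CMW}: two weighted Hardy spaces on the circle, with log-integrable weights $f$ and $g$, interpolate in the expected way exactly when $\log(f/g)$ has bounded mean oscillation (BMO). This corresponds to scalar semi-infinite matrices with one level. As we shall see, the answer for finite matrices is different.

\subsection*{Main results}

An $r\times r$ symbol $F$ in $d$ variables belongs to $\Ai$ if
\[
[F]:=\sup_Q\frac{\det\av F_Q}{\exp\av{\log\det F}_Q}<\infty ,
\]
where $\av{\cdot}_Q$ is the average over a box $Q$ with sides parallel to the axes. For $r=1$ the class contains all nonzero nonnegative trigonometric polynomials, and everything obtained from them by sums, products and positive powers. We prove the following.

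\begin{itemize}
\item Let $d,r\ge1$, let $F_1,\dots,F_k\in\Ai$, and let $M$ be a matrix mean in the sense of Section \ref{sec:means}, for instance the geometric or the Karcher mean. Then
\[
T_\bn(M(F_1,\dots,F_k))\le M(T_\bn(F_1),\dots,T_\bn(F_k))\le K\,T_\bn(M(F_1,\dots,F_k)),
\]
where $K$ depends only on $d,r,k$ and $\max_i[F_i]$ (Theorem \ref{th:main}).
\item Let $d\ge1$, $r=1$ and $g\in\Ai$. For an arbitrary nonzero integrable $f\ge0$, \eqref{eq:goal} holds if and only if $f\in\Ai$ (Theorem \ref{th:scalar}). In particular, $T_\bn(f)^{1/2}$ is spectrally equivalent to $T_\bn(f^{1/2})$ exactly when $f\in\Ai$.
\item For $r>1$, a symbol with positive definite integral is in $\Ai$ if and only if the equivalence holds, with one constant, for its geometric means with all constant HPD symbols (Theorem \ref{th:block}).
\item For $d=r=1$ and doubling symbols $f,g$, which need not be invertible a.e., \eqref{eq:goal} is equivalent to a reverse Cauchy--Schwarz inequality together with a BMO condition (Theorem \ref{th:doubling}).
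\end{itemize}

For $\Ai$ symbols, each eigenvalue of the mean therefore agrees, up to a fixed factor, with the corresponding eigenvalue of a Toeplitz matrix. The extreme eigenvalues have the order of the extreme averages of the mean symbol over boxes with sides $1/n_1,\dots,1/n_d$ (Corollary \ref{cor:eig}). Corollary \ref{cor:min} gives the rate of convergence to a positive minimum for smooth scalar symbols.

With several levels, circulant and $\tau$ matrices do not in general provide spectrally equivalent models of $T_\bn(f)$ \cite{NSV}. We use instead a redundant transform in the style of Frazier and Jawerth \cite{FJ}, refined towards both ends of the index range. Its analysis rests on a square function estimate of a known type, for which we claim no novelty; see \cite{GW,AP} for scalar weights and \cite{NT,Vol,FR,BCYY} for the matrix-weighted theory. We include a proof of the version we need, which combines the heat extension of \cite{FKP} with the use of $\log\det$ from \cite{TV}. The converse results use Shneiberg's stability argument \cite{Shn} to reach the BMO condition of \cite{CMW}, and then use the finite sections to strengthen it.

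\subsubsection*{Structure of the work}

Section \ref{sec:tools} collects notation and preliminary facts. Section \ref{sec:main} proves the spectral equivalence, and Section \ref{sec:max} proves the three characterizations. Section \ref{sec:eig} treats extreme eigenvalues and gives examples. Section \ref{sec:concl} lists what remains open.

\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

We write $\mathcal P_m$ for the set of HPD matrices of size $m$, and $|x|$ for the Euclidean norm. Functions on $\R^d$ are $2\pi$-periodic in each variable, and an integral without a domain is the average over a period. A \emph{symbol} is an integrable function whose values are positive semidefinite $r\times r$ matrices. A \emph{box} is a product of $d$ bounded intervals of $\R$. For an interval $I$, $cI$ is the concentric interval of length $c|I|$.

The notation $A\lesssim B$ means $A\le CB$, in the L\"owner order in the case of matrices, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, $C$ depends only on $d,r,k$ and on the constants in the hypotheses. It never depends on the size of the Toeplitz matrices.

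For $d=1$ we put $\|u\|_*=\sup_I\av{|u-\av u_I|}_I$. We denote by $P[u](z)$ the Poisson integral of $u$, and by $H^2,H^\infty$ the Hardy spaces of the unit disc. A symbol $F$ is \emph{doubling} if $0<\av F_{2I}\le C\av F_I$ for all $I$. Convolutions are taken on $\R$, and
\[
\rho_s(\theta)=s^{-1}(1+|\theta|/s)^{-2},\qquad \gamma_s(\theta)=(2\pi)^{-1/2}s^{-1}e^{-\theta^2/(2s^2)} .
\]

\subsection{Multilevel block Toeplitz matrices}

For $\bn\in\mathbb N^d$, let $T_\bn(F)=[\hat F_{\bm i-\bm j}]_{\bm i,\bm j=\bm1}^{\bn}$ be the $d$-level $r$-block Toeplitz matrix formed with the Fourier coefficients of $F$. We identify a vector $x=(x_{\bm\xi})$, $x_{\bm\xi}\in\C^r$, with the polynomial $p(\theta)=\sum_{\bm\xi=\bm1}^{\bn}x_{\bm\xi}e^{\ii\bm\xi\cdot\theta}$. The space of these polynomials is $\V_\bn$. Then
\[
x^*T_\bn(F)x=\int p^*Fp=:\|p\|_F^2 .
\]
We shall test inequalities on the polynomials
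$e_{\nu,m}(\theta)=e^{\ii\theta}\bigl(\nu^{-1}\sum_{\xi=0}^{\nu-1}e^{\ii\xi\theta}\bigr)^m$.
They are convex combinations of the functions $e^{\ii\xi\theta}$ with $1\le\xi\le m(\nu-1)+1$, and they satisfy
\begin{equation}\label{eq:test}
\operatorname{Re}e_{\nu,m}(\theta)\ge\tfrac12\quad\Bigl(|\theta|\le\frac1{m\nu}\Bigr),\qquad
|e_{\nu,m}(\theta)|\le C_m(1+\nu|\theta|)^{-m}\quad(|\theta|\le\pi).
\end{equation}

\subsection{Matrix means}\label{sec:means}

A \emph{matrix mean} is a family of maps $M:\mathcal P_m^k\to\mathcal P_m$, $m\ge1$, with the following properties. We abbreviate $M(A_1,\dots,A_k)$ to $M(A_i)$.
\begin{itemize}
\item \textbf{M 1.} If $A_i\le B_i$ for all $i$, then $M(A_i)\le M(B_i)$.
\item \textbf{M 2.} $M(S^*A_iS)=S^*M(A_i)S$ for every invertible $S$.
\item \textbf{M 3.} $M(A_i\oplus B_i)=M(A_i)\oplus M(B_i)$, and $M(I,\dots,I)=I$.
\end{itemize}
Such a map is positively homogeneous and continuous. The Kubo--Ando means, the Ando--Li--Mathias mean and the Karcher mean are examples \cite{KA,ALM,LL}. The next lemma contains the usual transformer inequality and Ando's inequality.

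\begin{lemma}\label{lem:trans}
\begin{itemize}
\item[(a)] If $A_i,B_i$ are HPD, $X$ is rectangular and $X^*A_iX\le B_i$ for all $i$, then $X^*M(A_i)X\le M(B_i)$.
\item[(b)] If the symbols $F_i$ are HPD a.e., then $T_\bn(M(F_i))\le M(T_\bn(F_i))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\delta>0$ and $S=\left[\begin{smallmatrix}\delta I&X\\0&\delta I\end{smallmatrix}\right]$. The inequality $|\delta a+b|^2\le(\delta+\delta^2)|a|^2+(1+\delta)|b|^2$ gives
$S^*(A_i\oplus B_i)S\le(1+\delta+\delta^2)(A_i\oplus B_i)$.
Apply $M$, compare the lower right blocks, and let $\delta\to0$.

(b) Up to a null set, partition a period into countably many sets $E_j$ on which $C_{ij}\le F_i\le(1+\delta)C_{ij}$, with constant HPD matrices $C_{ij}$. Let $X$ be the block column with entries $T_\bn(1_{E_j})^{1/2}\otimes I_r$, $j\le J$. Part (a), with $A_i=\bigoplus_{j\le J}I\otimes C_{ij}$, gives
$\sum_{j\le J}T_\bn(1_{E_j})\otimes M(C_{1j},\dots,C_{kj})\le M(T_\bn(F_i))$.
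Let $J\to\infty$ and then $\delta\to0$.
\end{proof}

The formula for $G(A,B)$ in Section \ref{intro} makes sense for $A\ge0$ and $B>0$. Simultaneous diagonalization by congruence gives the standard representation
\begin{equation}\label{eq:var}
x^*G(A,B)x=\frac1\pi\int_0^\infty\min_{y+z=x}\bigl(y^*Ay+t\,z^*Bz\bigr)\,t^{-3/2}\,dt .
\end{equation}

\subsection{Muckenhoupt symbols}

\begin{definition}
A symbol $F$ belongs to $\Ai$ if $\log\det F$ is integrable and the supremum $[F]$ of $\det\av F_Q/\exp\av{\log\det F}_Q$ over all boxes $Q$ is finite.
\end{definition}

This is the matrix $A_\infty$ condition for the exponent $2$ from \cite{NT,Vol}, imposed on boxes.

\begin{lemma}\label{lem:Ainf}
Let $F,F_1,\dots,F_k\in\Ai$, and let $Q$ be a box.
\begin{itemize}
\item[(a)] $\av{\,|\log\det F-\log\det\av F_Q|\,}_Q\lesssim1$.
\item[(b)] $\av F_{Q'}\asymp\av F_Q$ for every box $Q'\subset Q$ with $|Q'|\ge|Q|/2$.
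\item[(c)] Let $d>1$ and $\theta=(\theta_1,\theta')$. Then $[F(\cdot,\theta')]\le[F]$ for a.e.\ $\theta'$. For each interval $I$, the symbol $F^I(\theta')=\av{F(\cdot,\theta')}_I$ satisfies $[F^I]\le[F]$.
\item[(d)] For every matrix mean $M$, the symbol $H=M(F_i)$ satisfies $[H]\lesssim1$ and $\av H_Q\asymp M(\av{F_i}_Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde F=\av F_Q^{-1/2}F\av F_Q^{-1/2}$. Since $|\log t|\le2t-\log t$ and $\av{\tilde F}_Q=I$,
\begin{equation}\label{eq:logs}
\Bigl\langle\sum_{j=1}^r|\log\lambda_j(\tilde F)|\Bigr\rangle_Q\le2r+\log[F].
\end{equation}
This proves (a). By Chebyshev's inequality, $F\gtrsim\av F_Q$ outside a subset of $Q$ of measure at most $|Q|/4$, which proves (b).

For the first claim in (c), apply Lebesgue's differentiation theorem in $\theta'$ for each interval with rational endpoints. The second claim follows from the concavity of $\log\det$.

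For (d), let $\mu_-=\min_i\lambda_{\min}(\tilde F_i)$, $\mu_+=\max_i\lambda_{\max}(\tilde F_i)$ and $H_Q=M(\av{F_i}_Q)$. By monotonicity and homogeneity, $\mu_-H_Q\le H\le\mu_+H_Q$ on $Q$. We have $\av{\mu_+}_Q\le kr$, and $\av{\log\mu_-}_Q\ge-C$ by \eqref{eq:logs}. Hence $e^{-C}H_Q\le\av H_Q\le krH_Q$ and $\av{\log\det H}_Q\ge\log\det H_Q-rC$.
\end{proof}

\begin{remark}[Examples]\label{rem:ex}
The inequality $\sup_Qf\lesssim\exp\av{\log f}_Q$ holds for $f=|e^{\ii\theta}-a|$, uniformly in $a\in\C$. By factorization, used in one variable after another, it holds for every nonzero nonnegative trigonometric polynomial in $d$ variables. The constant depends only on $d$ and the degree. The inequality is preserved by sums, products and positive powers, and it implies $f\in\Ai$. Thus $\sum_j(2-2\cos\theta_j)^{\alpha_j}$ and $|\sum_j(2-2\cos\theta_j)-c|^\alpha$ are in $\Ai$ for all positive exponents.

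If $f_1,\dots,f_L\in\Ai$ are scalar and $C_l\ge0$ are constant matrices with $\sum_lC_l>0$, then $F=\sum_lf_lC_l$ is in $\Ai$. Indeed $F\ge\min_l(f_l/\av{f_l}_Q)\av F_Q$, so \eqref{eq:logs} bounds $[F]$ independently of the $C_l$.

Not every matrix trigonometric polynomial is in $\Ai$. For $F=vv^*+(2-2\cos\theta)^2I_2$ with $v=(1,e^{\ii\theta})^T$, the condition fails on small intervals centred at $0$.
\end{remark}

\subsection{Classical results from harmonic analysis}

We use the following published results. Except in \textbf{H 5}, $d=1$.
\begin{itemize}
\item \textbf{H 1} \cite{WM,Gar}. If $F$ is a symbol with $\log\det F$ integrable, then $F=O^*O$ a.e., where $O$ has entries in $H^2$ and $\log|\det O(z)|^2=P[\log\det F](z)$. For $r=1$, the polynomial multiples of the outer function $O$ are dense in $H^2$.
\item \textbf{H 2} \cite[Ch.~VI]{Gar}. If $I=[\theta-s,\theta+s]$, then $(\rho_s*|u-\av u_I|)(\theta)\lesssim\|u\|_*$. Moreover, $\|u\|_*\asymp\sup_zP[\,|u-P[u](z)|\,](z)$.
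\item \textbf{H 3} (Carleson embedding \cite[Ch.~II]{Gar}). Let $\mu$ be a positive measure on $(\R/2\pi\mathbb Z)\times(0,1]$ with $\mu(I\times(0,|I|])\le|I|$ for $|I|\le1$. Then $\iint|Y(e^{\ii\theta-s})|^2d\mu(\theta,s)\lesssim\|Y\|^2_{H^2}$ for $Y\in H^2$.
\item \textbf{H 4} (Corona theorem \cite[Ch.~VIII]{Gar}). If $\alpha,\beta\in H^\infty$ and $0<\delta\le|\alpha|+|\beta|\le2$ in the disc, then $a\alpha+b\beta=1$ for some $a,b\in H^\infty$ of norm at most $C(\delta)$.
\item \textbf{H 5} (Reverse H\"older inequality \cite[Ch.~IV]{GR}). For scalar $f\in\Ai$ there is $\eta>0$, depending only on $d$ and a bound for $[f]$, such that $\av{f^{1+\eta}}_Q\lesssim\exp((1+\eta)\av{\log f}_Q)$. The statement for boxes follows from that for cubes by rescaling the coordinates.
\item \textbf{H 6} \cite[Theorem 3.1]{MT}. If $f$ is scalar and doubling, and $f^{(n)}(\theta)=\av f_{[\theta-1/n,\theta+1/n]}$, then $\|p\|_f\asymp\|p\|_{f^{(n)}}$ for $p\in\V_n$. The constants depend only on the doubling constant.
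\end{itemize}

\section{Geometric mean of Toeplitz matrix-sequences}\label{sec:main}

For symbols that are HPD a.e., the results of \cite{AKS,FLST} say that the geometric or Karcher mean of the $T_\bn(F_i)$ differs from the Toeplitz matrix of the mean symbol by a zero-distributed sequence. For Muckenhoupt symbols we obtain a comparison at every size.

\begin{theorem}\label{th:main}
Let $d,r,k\ge1$ and $F_1,\dots,F_k\in\Ai$. There is a constant $K$, depending only on $d,r,k$ and a bound for $\max_i[F_i]$, such that
\[
T_\bn(M(F_1,\dots,F_k))\le M(T_\bn(F_1),\dots,T_\bn(F_k))\le K\,T_\bn(M(F_1,\dots,F_k))
\]
for every matrix mean $M$ and every $\bn\in\mathbb N^d$.
\end{theorem}

The proof constructs one isometry, independent of the symbol, that compares every $T_\bn(F)$ with $F\in\Ai$ to a block diagonal matrix.

\subsection{Smoothing at a given scale}

Let $d=1$ and let $F$ be doubling, which holds for $F\in\Ai$ by Lemma \ref{lem:Ainf}(b). For any periodic function $q$ put $q_s=\gamma_s*q$. Then $\partial_sq_s=sq_s''$, where a prime denotes $\partial_\theta$. By doubling, there is $N$ such that $\int_{\theta-R}^{\theta+R}F\lesssim(R/s)^N\int_{\theta-s}^{\theta+s}F$ for $R\ge s$. Hence
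\begin{equation}\label{eq:temp}
F_s(\theta)\asymp\av F_{[\theta-s,\theta+s]},\qquad
F_\sigma(\vartheta)\lesssim\frac s\sigma\Bigl(1+\frac{|\theta-\vartheta|+\sigma}s\Bigr)^NF_s(\theta).
\end{equation}
We write $|q|_s(\theta)=|F_s(\theta)^{1/2}q(\theta)|$.

A smooth function $\psi$ on $\R$ has \emph{size $a$ at scale $s$} if it is supported in an interval of length $O(1/s)$ and $|\psi^{(l)}|\le C_l\,as^l$ for all $l\ge0$. Let $\psi(D)$ multiply the $\xi$-th Fourier coefficient by $\psi(\xi)$. This operator is the convolution with a kernel bounded by $C_l'\,as^{-1}(1+|\theta|/s)^{-l}$ for every $l$. By \eqref{eq:temp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mult}
|\psi(D)q|_s^2\lesssim a^2\,\rho_s*|q|_s^2\quad\text{pointwise},\qquad
\|\psi(D)q\|_{F_s}\lesssim a\,\|q\|_{F_s}.
\end{equation}

\begin{lemma}\label{lem:square}
Let $d=1$ and $F\in\Ai$. For every $n$ and every $p\in\V_n$,
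\[
\|p\|_F^2\asymp S(p)^2:=\int_0^1\|p_s'\|_{F_s}^2\,s\,ds .
\]
\end{lemma}

\begin{proof}
Let $\beta_s(\theta)$ be the squared Frobenius norm of $F_s^{-1/2}F_s'F_s^{-1/2}$. We first prove
\begin{equation}\label{eq:B}
B^2:=\int_0^1\Bigl(\int\beta_s\,|p_s|_s^2\Bigr)s\,ds\lesssim\|p\|_F^2 .
\end{equation}

\emph{Step 1: a Carleson measure.} Put $L(\theta,s)=\log\det F_s(\theta)$. Differentiation gives $\partial_sL-sL''=s\beta_s$. Therefore, for $0<s<\sigma$,
\[
\frac{d}{ds}\Bigl(\gamma_{\sqrt{\sigma^2-s^2}}*L(\cdot,s)\Bigr)=s\,\gamma_{\sqrt{\sigma^2-s^2}}*\beta_s .
\]
By concavity, $L(\cdot,s)\ge\gamma_s*\log\det F$. Integrating in $s$, we obtain
\begin{equation}\label{eq:duh}
\int_0^\sigma\bigl(\gamma_{\sqrt{\sigma^2-s^2}}*\beta_s\bigr)(\theta)\,s\,ds\le L(\theta,\sigma)-(\gamma_\sigma*\log\det F)(\theta)\lesssim1 .
\end{equation}
The last bound follows from \eqref{eq:temp}, Lemma \ref{lem:Ainf}(a) and \textbf{H 2}.

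Let $d\mu=(\gamma_{2s}*\beta_s)\,s\,d\theta\,ds$, and let $I$ have centre $\theta$ and length $\ell\le1$. For $s\le\ell$, the number $\tau=\sqrt{9\ell^2-5s^2}$ lies in $[2\ell,3\ell]$, so $1_I\lesssim\ell\,\gamma_\tau(\theta-\cdot)$. Also $\gamma_\tau*\gamma_{2s}=\gamma_{\sqrt{9\ell^2-s^2}}$. Thus \eqref{eq:duh} with $\sigma=3\ell$ gives $\mu(I\times(0,\ell])\lesssim\ell$.

\emph{Step 2: the outer factor.} Let $F=O^*O$ as in \textbf{H 1}, and let $z=e^{\ii\theta-s}$ with $s\le1$. For $v\in\C^r$, the function
\[
\zeta\mapsto\Bigl(\frac{1-|z|^2}{1-\bar z\zeta}\Bigr)^mO(\zeta)v
\]
is in $H^2$, so its squared norm at $z$ is at most the Poisson integral of its squared norm on the circle. For $m$ large, the doubling property then gives $O(z)^*O(z)\lesssim F_s(\theta)$. By \textbf{H 1}, \textbf{H 2} and Lemma \ref{lem:Ainf}(a), these two matrices have comparable determinants. Hence
\begin{equation}\label{eq:outer}
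O(e^{\ii\theta-s})^*\,O(e^{\ii\theta-s})\asymp F_s(\theta).
\end{equation}

\emph{Step 3: proof of \eqref{eq:B}.} Let $\tilde p(z)=\sum_\xi x_\xi z^\xi$ and $Y=O\tilde p$. Then $Y\in H^2$ and $\|Y\|_{H^2}=\|p\|_F$. Comparison of Fourier coefficients shows that
\[
p_s(\theta)=e^{1/2}\int_\R\gamma_s(\theta-\vartheta)\,e^{\ii(\theta-\vartheta)/s}\,\tilde p(e^{\ii\vartheta-s})\,d\vartheta .
\]
By \eqref{eq:temp}, \eqref{eq:outer} and the Cauchy--Schwarz inequality,
\[
|p_s|_s^2(\theta)\lesssim\int_\R\gamma_{2s}(\theta-\vartheta)\,|Y(e^{\ii\vartheta-s})|^2\,d\vartheta .
\]
So $B^2\lesssim\iint|Y|^2d\mu$, and \eqref{eq:B} follows from Step 1 and \textbf{H 3}.

\emph{Step 4: conclusion.} Since $\int(p_s^*F_sp_s)''=0$,
\[
-\frac d{ds}\|p_s\|_{F_s}^2=2s\|p_s'\|_{F_s}^2+4s\operatorname{Re}\int(p_s')^*F_s'\,p_s .
\]
We integrate over $(0,1)$ and use $|(p_s')^*F_s'p_s|\le|p_s'|_s\,\beta_s^{1/2}\,|p_s|_s$. The result is
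\[
\Bigl|\,\|p\|_F^2-\|p_1\|_{F_1}^2-2S(p)^2\Bigr|\le4S(p)B\lesssim S(p)\|p\|_F ,
\]
where $p_1$ and $F_1$ are the values at $s=1$. For $s\in[1/2,1]$, $F_s$ is comparable to the constant matrix $\int F$. As $p$ has no constant term, Parseval's identity gives $\|p_1\|_{F_1}\lesssim S(p)$. Both inequalities of the lemma follow.
\end{proof}

\subsection{A common block diagonal model}

Fix a smooth real function $\phi$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\phi(2^{-j}t)^2=1$ for $t>0$. Fix also a smooth real function $\chi$ with $\chi(t)^2+\chi(1-t)^2=1$ and $\chi=1$ on $(-\infty,1/3]$. For $n\ge1$ and $0\le j\le\lceil\log_2n\rceil$, define
\[
\phi_j^+(\xi)=\phi(2^{-j}\xi)\,\chi\Bigl(\frac\xi{n+1}\Bigr),\qquad\phi_j^-(\xi)=\phi_j^+(n+1-\xi).
\]
These windows have size $1$ at scale $s_j=2^{-j}$. On the integers, the sum of their squares is the indicator of $\{1,\dots,n\}$.

Let $L_j=2^{j+1}$ and $\theta_{jl}=2\pi l/L_j$. For $\lambda=(\pm,j,l)$ with $0\le l<L_j$, let $I_\lambda$ be the interval of length $2\pi/L_j$ centred at $\theta_{jl}$, and put
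\[
(W_nx)_\lambda=L_j^{-1/2}\,(\phi_j^\pm(D)p)(\theta_{jl}).
\]
The integers at which $\phi_j^\pm\ne0$ are distinct modulo $L_j$. So the discrete Parseval identity gives $W_n^*W_n=I$. For $d$ levels set
\[
W_\bn=W_{n_1}\otimes\dots\otimes W_{n_d}\otimes I_r,\qquad
Q_{\bm\lambda}=I_{\lambda_1}\times\dots\times I_{\lambda_d},\qquad
\Delta_\bn(F)=\bigoplus_{\bm\lambda}\av F_{Q_{\bm\lambda}} .
\]

\begin{lemma}\label{lem:frame}
Let $d,r\ge1$ and $F\in\Ai$. For every $\bn$,
\begin{equation}\label{eq:frame}
W_\bn^*\Delta_\bn(F)W_\bn\lesssim T_\bn(F),\qquad W_\bn T_\bn(F)W_\bn^*\lesssim\Delta_\bn(F).
\end{equation}
\end{lemma}

\begin{proof}
Let first $d=1$. The substitution $p(\theta)\mapsto e^{\ii(n+1)\theta}p(-\theta)$, $F(\theta)\mapsto F(-\theta)$ exchanges the two families of windows. Together with the triangle inequality, this reduces both estimates to the indices $\lambda=(+,j,l)$.

For the first estimate, let $s\in[s_j/2,s_j]$. Then $\phi_j^+(D)p=\psi(D)p_s'$, where $\psi(\xi)=\phi_j^+(\xi)e^{s^2\xi^2/2}/(\ii\xi)$ has size $s$ at scale $s$. We have $\av F_{I_\lambda}\asymp F_s(\theta_{jl})$ and $\sum_{l\in\mathbb Z}\rho_s(\theta-\theta_{jl})\lesssim L_j$. So \eqref{eq:mult} yields
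\[
\sum_l\bigl|\av F_{I_\lambda}^{1/2}(W_nx)_\lambda\bigr|^2\lesssim s^2\|p_s'\|_{F_s}^2 .
\]
Integrate against $ds/s$ over $[s_j/2,s_j]$, sum over $j$, and apply Lemma \ref{lem:square}.

For the second estimate, let $c=(c_\lambda)$ be given. The polynomial with coefficient vector $W_n^*c$ is $p=\sum_jq^j$, where
\[
q^j(\theta)=L_j^{-1/2}\sum_lc_\lambda\sum_\xi\phi_j^+(\xi)e^{\ii\xi(\theta-\theta_{jl})} .
\]
The inner sum is $2\pi$ times the periodization of the kernel of $\phi_j^+(D)$. The argument for \eqref{eq:mult}, with sums in place of integrals, gives
\[
b_j^2:=\|q^j\|_{F_{s_j}}^2\lesssim\sum_lc_\lambda^*\av F_{I_\lambda}c_\lambda .
\]
Let $\tilde\phi$ be smooth, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. Put $\tau=s/s_j$. Then $(q^j_s)'=\psi(D)q^j$, where $\psi(\xi)=\ii\xi e^{-s^2\xi^2/2}\tilde\phi(s_j\xi)$ has size $s_j^{-1}e^{-\tau^2/64}$ at scale $s_j$. By \eqref{eq:temp}, $F_s\lesssim\tau^{-1}(1+\tau)^NF_{s_j}$. Hence
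\[
s\,\|(q^j_s)'\|_{F_s}\lesssim\tau^{1/2}(1+\tau)^{N/2}e^{-\tau^2/64}\,b_j\lesssim\min(\tau,\tau^{-1})^{1/2}\,b_j .
\]
By Lemma \ref{lem:square} and the Cauchy--Schwarz inequality,
\[
\|p\|_F^2\lesssim\int_0^1\Bigl(\sum_j\min(s/s_j,s_j/s)^{1/2}\,b_j\Bigr)^2\frac{ds}s\lesssim\sum_jb_j^2 .
\]
This completes the case $d=1$.

For $d>1$ we use induction and Lemma \ref{lem:Ainf}(c). Let $p\in\V_\bn$ and $p_\lambda(\theta')=(W_{n_1}p(\cdot,\theta'))_\lambda$. Since $W_{n_1}$ does not depend on the symbol, $p_\lambda$ belongs to $\V_{(n_2,\dots,n_d)}$. The first estimate for $F(\cdot,\theta')$, integrated in $\theta'$, gives
\[
\sum_\lambda\|p_\lambda\|_{F^{I_\lambda}}^2\lesssim\|p\|_F^2 .
\]
Applying the induction hypothesis to each $F^{I_\lambda}$ proves the first estimate.

Similarly, let $p$ correspond to $W_\bn^*c$. Let $q_\lambda(\theta')$ be the polynomial obtained by applying $W^*_{(n_2,\dots,n_d)}$ to the entries of $c$ with first index $\lambda$. Then $p(\cdot,\theta')$ corresponds to $W_{n_1}^*(q_\lambda(\theta'))_\lambda$. The case $d=1$ gives $\|p\|_F^2\lesssim\sum_\lambda\|q_\lambda\|^2_{F^{I_\lambda}}$, and by induction this is $\lesssim c^*\Delta_\bn(F)c$.
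\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The left inequality is Lemma \ref{lem:trans}(b). Put $H=M(F_i)$ and $X_\bn=M(T_\bn(F_i))$. The second estimate in \eqref{eq:frame}, Lemma \ref{lem:trans}(a), \textbf{M 3} and Lemma \ref{lem:Ainf}(d) give
\[
W_\bn X_\bn W_\bn^*\lesssim M(\Delta_\bn(F_i))=\bigoplus_{\bm\lambda}M(\av{F_i}_{Q_{\bm\lambda}})\lesssim\Delta_\bn(H).
\]
Multiply by $W_\bn^*$ on the left and by $W_\bn$ on the right. Since $[H]\lesssim1$, the first estimate in \eqref{eq:frame} applies to $H$, and
$X_\bn\lesssim W_\bn^*\Delta_\bn(H)W_\bn\lesssim T_\bn(H)$.
\end{proof}

\begin{remark}
By monotonicity, $M(A_\bn^{(i)})\asymp T_\bn(M(F_i))$ whenever $A_\bn^{(i)}\asymp T_\bn(F_i)$ and $F_i\in\Ai$. This covers, for example, the usual finite difference matrices of diffusion operators whose variable coefficients are bounded above and away from zero.
\end{remark}

\section{Maximality of the Muckenhoupt condition}\label{sec:max}

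We now examine the consequences of the inequality
\begin{equation}\label{eq:hyp}
G(T_\bn(f),T_\bn(g))\le K\,T_\bn(w),\qquad w=\sqrt{fg},
\end{equation}
for nonzero scalar symbols $f,g$. We take $K\ge1$, and implied constants may depend on $K$.

\subsection{Two necessary conditions}

The first lemma is a quantitative form of the necessary condition in \cite{CMW}.

\begin{lemma}\label{lem:bmo}
Let $d=1$, and let $\log f$ and $\log g$ be integrable. If \eqref{eq:hyp} holds for all large $n$, then $\|\log(f/g)\|_*\le C(K)$.
\end{lemma}

\begin{proof}
Put $u=\log(f/g)$, $B=T_n(g)$ and $R=B^{-1/2}T_n(f)B^{-1/2}$. Let $J$ map a vector to its polynomial. The operators
\[
V(\zeta)=e^{\zeta u/2}g^{1/2}JB^{-1/2}R^{-\zeta/2}:\ \C^n\to L^2
\]
are bounded and continuous in the strip $0\le\operatorname{Re}\zeta\le1$ and analytic inside it. On the two boundary lines they are isometries. Hence $\|V(\zeta)\|\le1$ in the strip.

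For $E=V(1/2)$, inequality \eqref{eq:hyp} says that $E^*E\ge K^{-1}I$. Let $\delta=1/(16K)$ and
\[
V_\pm=V(\tfrac12\pm\delta)=e^{\pm\delta u/2}ER^{\mp\delta/2}.
\]
The Schwarz lemma gives $\|V_\pm-E\|\le4\delta$. So $\|V_-^*V_+-E^*E\|\le1/(2K)$, and $\|(V_-^*V_+)^{-1}\|\le2K$.

Let $\Pi_n=E(E^*E)^{-1}E^*$ be the orthogonal projection onto $w^{1/2}\V_n$. Since $V_-^*V_+=R^{\delta/2}E^*ER^{-\delta/2}$, we have $V_+(V_-^*V_+)^{-1}V_-^*=e^{\delta u/2}\Pi_ne^{-\delta u/2}$. Therefore
\begin{equation}\label{eq:proj}
\bigl|\bigl(\Pi_n(e^{-\delta u/2}a),\,e^{\delta u/2}b\bigr)_{L^2}\bigr|\le2K\|a\|_{L^2}\|b\|_{L^2}
\end{equation}
for all $a,b\in L^2$ that vanish outside a set on which $u$ is bounded.

By \textbf{H 1}, the projections $\Pi_n$ converge strongly to the projection onto $\omega H^2$, for some unimodular function $\omega$. Estimate \eqref{eq:proj} passes to the limit. It is unchanged when the projection is conjugated by a unimodular function. So it holds for the projections onto $H^2$ and onto $b_zH^2$, where $b_z$ is the Blaschke factor vanishing at $z$. Their difference is the projection onto the normalized reproducing kernel at $z$, whose squared modulus is the Poisson kernel. Taking the supremum over $a$ and $b$, we get
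\[
P[e^{\delta u}](z)\,P[e^{-\delta u}](z)\le16K^2 .
\]
By Jensen's inequality, $P[e^{\pm\delta(u-P[u](z))}](z)\le16K^2$. Now apply \textbf{H 2}.
\end{proof}

The second lemma uses the finite sections in an essential way.

\begin{lemma}\label{lem:test}
Let $d=1$, let $g$ be doubling, and assume \eqref{eq:hyp} for all $n$. For every integer $m\ge1$ and every interval $I$,
\[
\av f_I^{1/2}\av g_I^{1/2}\le C\sum_{j\ge0}2^{-jm}\av w_{2^jI},
\]
where $C$ depends only on $m$, $K$ and the doubling constant of $g$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $m$. If $|I|>1/m$, the left side is $\lesssim(\int f)^{1/2}(\int g)^{1/2}$ and the sum is $\gtrsim\int w$. So the claim follows from \eqref{eq:hyp} with $n=1$.

Let $|I|\le1/m$ and $\av f_I>0$. Put $\nu=\lfloor1/(m|I|)\rfloor$ and $n=m\nu$, so that $1/2\le n|I|\le1$. Consider the functional $\ell(p)=\av{fp}_I/\av f_I$ on $\V_n$. By the Cauchy--Schwarz inequality,
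\[
|I|\av f_I|\ell(p)|^2\lesssim\|p\|_f^2 .
\]
Next, $p=\psi(D)p$ for a function $\psi$ of size $1$ at scale $s=1/n$. So \eqref{eq:temp}, \eqref{eq:mult} and \textbf{H 6} give
\[
|I|\av g_I|\ell(p)|^2\le|I|\av g_I\sup_I|p|^2\lesssim\|p\|_{g_s}^2\lesssim\|p\|_g^2 .
\]
Lemma \ref{lem:trans}(a) with $X=\ell$, followed by \eqref{eq:hyp}, yields
\[
|I|\,\av f_I^{1/2}\av g_I^{1/2}\,|\ell(p)|^2\lesssim\|p\|_w^2 .
\]
Let $p$ be the translate of $e_{\nu,m}$ to the centre of $I$. By \eqref{eq:test}, $|\ell(p)|\ge1/2$ and $\|p\|_w^2\lesssim|I|\sum_j2^{j(1-2m)}\av w_{2^jI}$.
\end{proof}

\subsection{Scalar symbols}

\begin{theorem}\label{th:scalar}
Let $r=1$, $d\ge1$ and $g\in\Ai$. Let $f\ge0$ be integrable and nonzero. Then \eqref{eq:hyp} holds for some $K$ and all $\bn\in\mathbb N^d$ if and only if $f\in\Ai$. In that case $[f]$ is bounded in terms of $d$, $K$ and $[g]$.
\end{theorem}

\begin{proof}
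Sufficiency is contained in Theorem \ref{th:main}. Assume \eqref{eq:hyp}.

\emph{Step 1: regularization.} From $(t+\varepsilon)^{1/2}\le t^{1/2}+\varepsilon^{1/2}\le\sqrt2\,(t+\varepsilon)^{1/2}$ we get
\[
G(T_\bn(f+\varepsilon g),T_\bn(g))\le G(T_\bn(f),T_\bn(g))+\varepsilon^{1/2}T_\bn(g)\le\sqrt2K\,T_\bn\bigl(\sqrt{(f+\varepsilon g)g}\bigr).
\]
A bound on $[f+\varepsilon g]$ that is independent of $\varepsilon$ passes to $f$ by monotone convergence. Since $f\ne0$, it also forces $\log f$ to be integrable. We may thus assume $f\ge\varepsilon g$, as long as no constant depends on $\varepsilon$.

\emph{Step 2: one level.} Let $d=1$ and $u=\log(f/g)$. Put
\[
\Gamma_I(f)=\exp\av{\log f}_I,\qquad\Lambda_I=\bigl(\av f_I/\Gamma_I(f)\bigr)^{1/2}.
\]
By Lemma \ref{lem:bmo} and Lemma \ref{lem:Ainf}(a), $\|u\|_*+\|\log g\|_*\lesssim1$. Hence $\Gamma_{2I}(w)\lesssim\Gamma_I(w)$.

Let $\delta>0$ and $E=\{\theta\in I:u(\theta)>\av u_I+t\}$. Then $|E|\lesssim|I|/t$. By \textbf{H 5}, we can choose $t$, independently of $I$, so that $\av{g1_E}_I\le\delta^2\Gamma_I(g)$. On $I\setminus E$ we have $w\le e^{t/2}g\,\Gamma_I(w)/\Gamma_I(g)$. Using the Cauchy--Schwarz inequality on $E$, we find
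\[
\av w_I\le(C_\delta+\delta\Lambda_I)\,\Gamma_I(w).
\]
Fix $m$ so large that $2^{-jm}\Gamma_{2^jI}(w)\le2^{-j}\Gamma_I(w)$ for all $j$ and $I$. The left side in Lemma \ref{lem:test} is at least $\Lambda_I\Gamma_I(w)$. Therefore
\[
\Lambda_I\le C\sum_{j\ge0}2^{-j}\bigl(C_\delta+\delta\Lambda_{2^jI}\bigr),
\]
with $C$ independent of $\delta$. For each $h>0$ the number $\sup_{|I|\ge h}\Lambda_I$ is finite, because $f$ and $\log f$ are integrable. Taking $\delta=1/(4C)$, we see that it is at most $4CC_\delta$. This bound does not depend on $h$, so $[f]\le C_1(K,[g])$.

\emph{Step 3: several levels.} Fix $n_1$. For a scalar symbol $h$, write $\Phi_h(\theta')=T_{n_1}(h(\cdot,\theta'))$. Up to a permutation, $T_{(n_1,\bn')}(h)=T_{\bn'}(\Phi_h)$. By Lemma \ref{lem:trans}(b) and \eqref{eq:hyp},
\[
T_{\bn'}(G(\Phi_f,\Phi_g))\le K\,T_{\bn'}(\Phi_w)\qquad\text{for all }\bn'.
\]
So all Fej\'er means of $K\Phi_w-G(\Phi_f,\Phi_g)$ are positive semidefinite, and $G(\Phi_f,\Phi_g)\le K\Phi_w$ a.e. Thus, for a.e.\ $\theta'$, the pair $f(\cdot,\theta')$, $g(\cdot,\theta')$ satisfies \eqref{eq:hyp} for all $n_1$. Step 2 and Lemma \ref{lem:Ainf}(c) give $[f(\cdot,\theta')]\le C_1$. The same holds in each of the other variables.

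These bounds imply $[f]\le C_1^d$, by induction on $d$. Indeed, for $Q=I\times Q'$,
\[
\av f_Q\le C_1\bigl\langle\exp\av{\log f}_I\bigr\rangle_{Q'}\le C_1\exp\bigl\langle\log\av f_{Q'}\bigr\rangle_I\le C_1^d\exp\av{\log f}_Q .
\]
The middle step is Jensen's inequality on $I$ for $f/\av f_{Q'}$, averaged over $Q'$.
\end{proof}

\begin{remark}
For $g\in\Ai$, the equivalence fails whenever $f$ vanishes on a set of positive measure. It can also fail when $\log(f/g)$ is in BMO. For example, take $d=1$, $g=1$ and $f(\theta)=|\theta|^{-1}\log^{-2}(10/|\theta|)$ on $[-\pi,\pi]$. Then $\log f$ is in BMO, but $f\notin\Ai$ by \textbf{H 5}. So the criterion of \cite{CMW} for semi-infinite matrices does not carry over to their finite sections.
\end{remark}

\subsection{Block symbols}

\begin{theorem}\label{th:block}
Let $d,r\ge1$, and let $F$ be a symbol with $\int F>0$. Then $F\in\Ai$ if and only if there is $K$ such that
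\begin{equation}\label{eq:hypblock}
G(T_\bn(F),T_\bn(B))\le K\,T_\bn(G(F,B))\qquad\text{for all }\bn\in\mathbb N^d\text{ and all constant }B\in\mathcal P_r .
\end{equation}
In that case $[F]$ is bounded in terms of $d$, $r$ and $K$.
\end{theorem}

\begin{proof}
Constant symbols have $[B]=1$, so Theorem \ref{th:main} gives \eqref{eq:hypblock} when $F\in\Ai$. We prove the converse by induction on $r$. The case $r=1$ is Theorem \ref{th:scalar}. Let $r>1$, let $v\in\C^r$ be a unit vector, and use the splitting $\C^r=\C v\oplus v^\perp$.

\emph{Step 1: compressions.} Let $F^v$ be the compression of $F$ to $v^\perp$. Take $B=b\oplus B_0$ and let $b\uparrow\infty$. For $x\in v^\perp$, the minimum in \eqref{eq:var} increases to the minimum over $y,z\in v^\perp$. The same holds for the Toeplitz matrices and for polynomials with values in $v^\perp$. By monotone convergence, $F^v$ satisfies \eqref{eq:hypblock} with the same $K$. Hence $[F^v]\lesssim1$.

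\emph{Step 2: Schur complements.} For a positive semidefinite block matrix $A$, define $\Sigma(A)$ by $x_1^*\Sigma(A)x_1=\inf_{x_2}x^*Ax$, where $x=(x_1,x_2)$. Formula \eqref{eq:var} shows that $G(A,I\oplus bI)$ decreases to $\Sigma(A)^{1/2}\oplus0$ as $b\downarrow0$. Let $\sigma_v=\Sigma(F)$, a scalar symbol. Taking $B=1\oplus bI$ in \eqref{eq:hypblock} and passing to the limit, we obtain
\[
\Sigma(T_\bn(F))^{1/2}\le K\,T_\bn(\sigma_v^{1/2}).
\]
For $\bn=\bm1$ this shows that $\sigma_v\ne0$. Since $p^*Fp\ge\sigma_v|v^*p|^2$ pointwise, we have $\Sigma(T_\bn(F))\ge T_\bn(\sigma_v)$. So Theorem \ref{th:scalar} with $g=1$ gives $[\sigma_v]\lesssim1$.

Now $\det F=\sigma_v\det F^v$. Hence $F$ is invertible a.e., $\log\det F$ is integrable, and $\sigma_v=1/(v^*F^{-1}v)$.

\emph{Step 3: averaging over $v$.} Fix a box $Q$. Condition \eqref{eq:hypblock} is invariant under constant congruences, so we may assume $\av F_Q=I$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $F(\theta)$. Then $\av{\log\lambda_j}_Q\le\log r$ for every $j$, and $\av{\log\det F^v}_Q\ge-C$ by Step 1. Since $\det F^v\le\lambda_1\cdots\lambda_{r-1}$ and $\sigma_v=\det F/\det F^v$, it follows that
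\[
\av{\log\lambda_{r-1}}_Q\ge-C,\qquad\av{\log\sigma_v}_Q\le\av{\log\lambda_r}_Q+C .
\]
By \textbf{H 5}, there is $\eta>0$ such that, uniformly in $v$,
\begin{equation}\label{eq:rh}
\av{\sigma_v^{1+\eta}}_Q\lesssim\exp\bigl((1+\eta)\av{\log\lambda_r}_Q\bigr).
\end{equation}

Let $v$ be uniformly distributed on the unit sphere of $\C^r$. For fixed $\theta$, let $v_r$ be its coordinate along a unit eigenvector for $\lambda_r$. For $t\in[0,1]$, the event $|v_r|^2\le t$ has probability $1-(1-t)^{r-1}\ge t$. For $t=\lambda_r/\lambda_{r-1}$, this event implies $\sigma_v\ge\lambda_{r-1}/2$. So the expectation of $\sigma_v^{1+\eta}$ is $\gtrsim\lambda_{r-1}^\eta\lambda_r$. We average \eqref{eq:rh} over $v$ and apply Jensen's inequality:
\[
\eta\av{\log\lambda_{r-1}}_Q+\av{\log\lambda_r}_Q\le(1+\eta)\av{\log\lambda_r}_Q+C .
\]
Thus $\av{\log\lambda_r}_Q\ge-C$, and so $\av{\log\det F}_Q\ge-rC$. Since $\det\av F_Q=1$, this is the required bound.
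\end{proof}

\subsection{Doubling symbols: beyond invertibility}

If neither symbol is in $\Ai$, the equivalence may still hold, as it does for $f=g$. For one level we can decide the question for all doubling pairs. A doubling symbol may vanish on a set of positive measure \cite[Ch.~I, \S8.8]{Stein}, in which case there is no associated Hardy space.

\begin{theorem}\label{th:doubling}
Let $d=r=1$, and let $f,g$ be doubling. Then \eqref{eq:hyp} holds for some $K$ and all $n$ if and only if
\[
\text{\rm(a)}\quad\sup_I\frac{\av f_I^{1/2}\av g_I^{1/2}}{\av{\sqrt{fg}}_I}<\infty
\qquad\text{and}\qquad
\text{\rm(b)}\quad\sup_n\Bigl\|\log\frac{f^{(n)}}{g^{(n)}}\Bigr\|_*<\infty ,
\]
where $f^{(n)},g^{(n)}$ are the local averages defined in \textbf{H 6}.
\end{theorem}

\begin{proof}
\emph{Necessity of (a).} Let $C_0$ be a common doubling constant. Then $\av w_{2^jI}\le C_0^j\av f_I^{1/2}\av g_I^{1/2}$. Take $2^m\ge2C_0$ in Lemma \ref{lem:test}. For a large fixed $j_0$, the terms with $j>j_0$ can be absorbed into the left side. This gives $\av f_I^{1/2}\av g_I^{1/2}\lesssim\av w_{2^{j_0}I}$. By doubling we get (a) for $2^{j_0}I$, which is an arbitrary interval.

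\emph{Reduction to smooth symbols.} From now on assume (a). Fix $n$, and put $s=1/n$ and $\tilde w=\sqrt{f_sg_s}$. By (a), $w$ is doubling and $w_s\asymp\tilde w$. For $q\in\V_{n'}$ define the norm $\mathcal N_{n'}(q)$ by
\[
\mathcal N_{n'}(q)^2=\frac1\pi\int_0^\infty\min\bigl\{\|y\|_{f_s}^2+t\|z\|_{g_s}^2:\ y,z\in\V_{n'},\ y+z=q\bigr\}\,t^{-3/2}\,dt .
\]
By \eqref{eq:var} and \textbf{H 6}, inequality \eqref{eq:hyp} at size $n$ is equivalent, up to constants, to
\begin{equation}\label{eq:N}
\mathcal N_n(q)\lesssim\|q\|_{\tilde w}\qquad(q\in\V_n).
\end{equation}
By \eqref{eq:temp}, (b) is equivalent to a uniform bound on $\|\log(f_s/g_s)\|_*$. We shall use the weights $h_t=\min(f_s,tg_s)$, which satisfy $\int_0^\infty h_t\,t^{-3/2}dt=4\tilde w$.

Call $\psi$ a \emph{cutoff} if it is smooth and compactly supported, $0\le\psi\le1$, and $\|\psi^{(l)}\|_{L^1(\R)}\le C_ls^{l-1}$ for $l\ge1$. Its kernel is bounded by $C_ls^{-1}(|\theta|/s)^{-l}$. Split the circle into $n$ equal arcs. By this bound and Parseval's identity, the block of $\psi(D)$ between two arcs at distance $\delta$ has $L^2$ norm $O((1+\delta/s)^{-l})$ for every $l$. By \eqref{eq:temp} and Schur's test, $\psi(D)$ is uniformly bounded for each of the norms $\|\cdot\|_{f_s}$, $\|\cdot\|_{g_s}$ and $\|\cdot\|_{\tilde w}$. Let $\psi_0$ be a cutoff that equals $\chi(\xi/(n+1))^2$ for $\xi\ge0$.

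\emph{Necessity of (b).} Assume \eqref{eq:N}, and let $n'>2n+1$ and $q\in\V_{n'}$. Write
\[
q=q_L+q_R+q_C,\qquad q_L=\psi_0(D)q,\qquad q_R=\psi_0(n'+1-D)q .
\]
Then $q_L\in\V_n$ and $q_R\in e^{\ii(n'-n)\theta}\V_n$. So \eqref{eq:N} gives $\mathcal N_{n'}(q_L)+\mathcal N_{n'}(q_R)\lesssim\|q\|_{\tilde w}$.

The frequencies of $q_C$ are at distance at least $(n+1)/3$ from $0$ and from $n'+1$. Choose a cutoff $\psi$ that equals $1$ on them and vanishes outside $(0,n'+1)$. Put
\[
y=\psi(D)\bigl(1_{\{f_s\le tg_s\}}q_C\bigr),\qquad z=\psi(D)\bigl(1_{\{f_s>tg_s\}}q_C\bigr).
\]
Then $y,z\in\V_{n'}$, $y+z=q_C$, and $\|y\|_{f_s}^2+t\|z\|_{g_s}^2\lesssim\|q_C\|_{h_t}^2$. Integration in $t$ gives $\mathcal N_{n'}(q_C)\lesssim\|q\|_{\tilde w}$. Hence the pair $f_s,g_s$ satisfies \eqref{eq:hyp} for all large $n'$, with a constant independent of $s$. Lemma \ref{lem:bmo} gives (b).

\emph{Sufficiency.} Assume (b), and let $q\in\V_n$. Write $q=q_L+q_R$ with $q_L=\psi_0(D)q$. The two terms are treated symmetrically, by reflection, so we consider $q_L$. We use the corona theorem, as in the Hardy space setting \cite{CMW}.

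For $t>0$, let $v=\frac12\log(f_s/(tg_s))$ and $v^\pm=\max(\pm v,0)$. Let $\alpha,\beta$ be outer functions with $\log|\alpha|=-v^-$ and $\log|\beta|=-v^+$ on the circle. Then $tg_s|\alpha|^2=f_s|\beta|^2=h_t$. At each point $\zeta$ of the disc, one of the functions $v^\pm$ is dominated by $|v-P[v](\zeta)|$. By (b) and \textbf{H 2}, $|\alpha(\zeta)|+|\beta(\zeta)|\gtrsim1$, uniformly in $\zeta,t,n$.

Take $a,b$ from \textbf{H 4}. Let $\psi$ be a cutoff that equals $1$ on $[0,2(n+1)/3]$ and vanishes on $[n+1,\infty)$. Put
\[
y=\psi(D)(b\beta q_L),\qquad z=\psi(D)(a\alpha q_L).
\]
Then $y,z\in\V_n$, $y+z=q_L$, and $\|y\|_{f_s}^2+t\|z\|_{g_s}^2\lesssim\|q_L\|_{h_t}^2$. Integration in $t$ proves \eqref{eq:N}.
\end{proof}

For instance, let $g$ be any doubling symbol and $f=|e^{\ii\theta}-1|^\alpha g$ with $\alpha>0$. Then $\av f_I\asymp\av g_I\sup_I|e^{\ii\theta}-1|^\alpha$, and the same holds for $\sqrt{fg}$ with $\alpha/2$ in place of $\alpha$. So $f$ is doubling, (a) and (b) hold, and the equivalence is valid even if $g$ vanishes on a set of positive measure.

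\section{Minimal eigenvalues and conditioning}\label{sec:eig}

Let $\mathcal Q_\bn$ be the family of boxes with sides $1/n_1,\dots,1/n_d$.

\begin{corollary}\label{cor:eig}
Under the assumptions of Theorem \ref{th:main}, put $H=M(F_i)$ and $X_\bn=M(T_\bn(F_i))$. With the eigenvalues of both matrices in the same order,
\[
\lambda_j(T_\bn(H))\le\lambda_j(X_\bn)\le K\lambda_j(T_\bn(H))\qquad\text{for all }j\text{ and }\bn .
\]
Moreover,
\[
\lambda_{\min}(X_\bn)\asymp\min_{Q\in\mathcal Q_\bn}\lambda_{\min}(\av H_Q),\qquad
\lambda_{\max}(X_\bn)\asymp\max_{Q\in\mathcal Q_\bn}\lambda_{\max}(\av H_Q).
\]
\end{corollary}

\begin{proof}
The first statement follows from the minimax principle. It remains to prove the second for $T_\bn(H)$. By \eqref{eq:frame}, $T_\bn(H)\asymp W_\bn^*\Delta_\bn(H)W_\bn$. Each $Q_{\bm\lambda}$ splits into boxes whose $j$-th side lies in $[1/n_j,2/n_j]$. With Lemma \ref{lem:Ainf}(b), this gives the lower bound for $\lambda_{\min}$ and the upper bound for $\lambda_{\max}$.

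For the opposite bounds, let $Q\in\mathcal Q_\bn$ have centre $c$, and let $v\in\C^r$. Put $\nu_j=\lceil n_j/m\rceil$ and $p(\theta)=v\prod_je_{\nu_j,m}(\theta_j-c_j)$, which lies in $\V_\bn$. For a large fixed $m$, \eqref{eq:test} and Lemma \ref{lem:Ainf}(b) give $\|p\|_H^2\asymp|Q|\,v^*\av H_Qv$ and $\int|p|^2\asymp|Q||v|^2$.
\end{proof}

When the mean symbol has a positive minimum, one asks how fast the minimal eigenvalue approaches it. For smooth scalar symbols the same rule applies after the minimum is subtracted.

\begin{corollary}\label{cor:min}
Let $f,g$ be positive scalar symbols of class $C^\infty$, and put $w=\sqrt{fg}$ and $\mu=\min w$. Assume that $w-\mu\in\Ai$. For $\bn=(n,\dots,n)$,
\[
\lambda_{\min}\bigl(G(T_\bn(f),T_\bn(g))\bigr)-\mu\ \asymp\ \min_{Q\in\mathcal Q_\bn}\av{w-\mu}_Q ,
\]
with constants depending on $f$ and $g$. The assumption on $w-\mu$ holds whenever $f,g$ are positive trigonometric polynomials and $fg$ is not constant.
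\end{corollary}

\begin{proof}
Call the right side $\delta_n$. By Corollary \ref{cor:eig} with $k=1$, $\lambda_{\min}(T_\bn(w-\mu))\asymp\delta_n$. Together with Lemma \ref{lem:trans}(b), this gives the lower bound.

For the upper bound we may assume $n\ge3$. Let $n'=\lfloor n/3\rfloor$. By Lemma \ref{lem:Ainf}(b), $\delta_{n'}\asymp\delta_n\gtrsim n^{-N}$ for some $N$. Shift a minimal eigenvector of $T_{(n',\dots,n')}(w-\mu)$ by $n'$ in each index. This gives $p\in\V_\bn$ with frequencies in $(n',2n']^d$, with $\int|p|^2=1$ and $\|p\|_w^2\le\mu+C\delta_n$.

Put $a_t=f/(f+tg)$. We have the pointwise identity
\[
f|p-z|^2+tg|z|^2=\frac{tfg}{f+tg}\,|p|^2+(f+tg)\,|z-a_tp|^2 .
\]
In \eqref{eq:var}, let $z$ be the orthogonal projection of $a_tp$ onto $\V_\bn$. The first term on the right contributes exactly $\|p\|_w^2$. Each derivative of $a_t$ of positive order is $O(t/(1+t)^2)$, so for every $l$
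\[
\|z-a_tp\|_{L^2}\le\sum_{|\bm\xi|_\infty>n'}|\hat a_t(\bm\xi)|\le C_l\,n^{-l}\,\frac t{(1+t)^2}.
\]
The second term therefore contributes $O(n^{-2l})$, which is $O(\delta_n)$ for $l$ large. The last claim follows from $w-\mu=(fg-\mu^2)/(w+\mu)$ and Remark \ref{rem:ex}.
\end{proof}

\subsubsection*{Example 1: zeros of finite order}

Let $d=r=1$, and let
\[
f\asymp\prod_l|e^{\ii\theta}-e^{\ii\theta_l}|^{\alpha_l},\qquad g\asymp\prod_l|e^{\ii\theta}-e^{\ii\theta_l}|^{\beta_l},
\]
with finitely many distinct points $e^{\ii\theta_l}$ and exponents $\alpha_l,\beta_l\ge0$. By Corollary \ref{cor:eig},
\[
\lambda_{\min}\bigl(G(T_n(f),T_n(g))\bigr)\asymp n^{-\max_l(\alpha_l+\beta_l)/2},
\]
and the condition number has the reciprocal order. In the experiments of \cite[Section 4.3]{IKLS}, the minimal eigenvalue of the mean is compared with the geometric mean of the two minimal eigenvalues. Here these two quantities have the same order exactly when $\max_l\alpha_l$ and $\max_l\beta_l$ are attained at a common point.

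\subsubsection*{Example 2: regularized rank-deficient symbols}

Let $f,g\in\Ai$ be scalar, let $A,B\ge0$ be constant $r\times r$ matrices, and let $\varepsilon_\bn>0$ be arbitrary. The matrices $A,B$ may be singular and need not commute, as in \cite[Section 4.4]{IKLS}. By Remark \ref{rem:ex}, the quantities $[fA+\varepsilon I]$ and $[gB+\varepsilon I]$ are bounded independently of $\varepsilon$. Hence
\[
G\bigl(T_\bn(fA)+\varepsilon_\bn I,\ T_\bn(gB)+\varepsilon_\bn I\bigr)\asymp T_\bn\bigl(G(fA+\varepsilon_\bn I,\ gB+\varepsilon_\bn I)\bigr).
\]
The size-dependent, or momentary, symbol on the right thus determines the order of every eigenvalue. This remains true when its limit as $\varepsilon_\bn\to0$ is identically zero.

\section{Conclusion}\label{sec:concl}

For Muckenhoupt symbols, every matrix mean commutes with the map $F\mapsto T_\bn(F)$ up to a factor independent of $\bn$. For the geometric mean this condition is necessary, in the sense of Theorems \ref{th:scalar} and \ref{th:block}. Theorem \ref{th:doubling} gives the exact criterion for scalar doubling pairs with one level.

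Several cases remain open. Theorem \ref{th:block} requires uniformity over constant symbols, so it does not decide the equivalence for a single pair of block symbols outside $\Ai$. We have no criterion for doubling pairs with several levels, nor for pairs of symbols that both vanish on intervals. It would also be of interest to extend Theorem \ref{th:main} to GLT sequences whose symbols degenerate in the space variable.

\begin{thebibliography}{99}

\bibitem{AKS} Ahmad, D., Khan, M.F., Serra-Capizzano, S. Matrix-sequences of geometric means in the case of hidden (asymptotic) structures. \textit{Mathematics} \textbf{2025}, \emph{13}, 393.

\bibitem{AP} Aleman, A., Pel\'aez, J.A. Spectra of integration operators and weighted square functions. \textit{Indiana Univ. Math. J.} \textbf{2012}, \emph{61}, 775--793.

\bibitem{Ando} Ando, T. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \textit{Linear Algebra Appl.} \textbf{1979}, \emph{26}, 203--241.

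\bibitem{ALM} Ando, T., Li, C.-K., Mathias, R. Geometric means. \textit{Linear Algebra Appl.} \textbf{2004}, \emph{385}, 305--334.

\bibitem{AL} Arioli, M., Loghin, D. Discrete interpolation norms with applications. \textit{SIAM J. Numer. Anal.} \textbf{2009}, \emph{47}, 2924--2951.

\bibitem{BIM} Bini, D.A., Iannazzo, B., Meng, J. Geometric means of quasi-Toeplitz matrices. arXiv:2102.04302.

\bibitem{BG} B\"ottcher, A., Grudsky, S.M. On the condition numbers of large semi-definite Toeplitz matrices. \textit{Linear Algebra Appl.} \textbf{1998}, \emph{279}, 285--301.

\bibitem{BCYY} Bu, F., Chen, Y., Yang, D., Yuan, W. Maximal function and atomic characterizations of matrix-weighted Hardy spaces with their applications to boundedness of Calder\'on--Zygmund operators. arXiv:2501.18800.

\bibitem{CMW} Cwikel, M., McCarthy, J.E., Wolff, T.H. Interpolation between weighted Hardy spaces. \textit{Proc. Amer. Math. Soc.} \textbf{1992}, \emph{116}, 381--388.

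\bibitem{FKP} Fefferman, R., Kenig, C., Pipher, J. The theory of weights and the Dirichlet problem for elliptic equations. \textit{Ann. of Math.} \textbf{1991}, \emph{134}, 65--124.

\bibitem{FLST} Ferri, S., Loi, V., Serra-Capizzano, S., Tento, G. Karcher means of structured matrices are asymptotically structured: a study via Schatten estimates for the additive Richardson iteration. arXiv:2611.27335.

\bibitem{FJ} Frazier, M., Jawerth, B. A discrete transform and decompositions of distribution spaces. \textit{J. Funct. Anal.} \textbf{1990}, \emph{93}, 34--170.

\bibitem{FR} Frazier, M., Roudenko, S. Littlewood--Paley theory for matrix-weighted function spaces. arXiv:1906.00149.

\bibitem{GR} Garc\'ia-Cuerva, J., Rubio de Francia, J.L. \textit{Weighted Norm Inequalities and Related Topics}; North-Holland: Amsterdam, 1985.

\bibitem{Gar} Garnett, J.B. \textit{Bounded Analytic Functions}; Academic Press: New York, 1981.

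\bibitem{GS} Garoni, C., Serra-Capizzano, S. \textit{Generalized Locally Toeplitz Sequences: Theory and Applications. Vol. I}; Springer: Cham, 2017.

\bibitem{GW} Gundy, R.F., Wheeden, R.L. Weighted integral inequalities for the nontangential maximal function, Lusin area integral, and Walsh--Paley series. \textit{Studia Math.} \textbf{1974}, \emph{49}, 107--124.

\bibitem{IKLS} Ilyas, A., Khan, M.F., Loi, V., Serra-Capizzano, S. Geometric means of HPD GLT matrix-sequences: a maximal result beyond invertibility assumptions on the GLT symbols. arXiv:2505.03256.

\bibitem{KA} Kubo, F., Ando, T. Means of positive linear operators. \textit{Math. Ann.} \textbf{1980}, \emph{246}, 205--224.

\bibitem{LL} Lawson, J., Lim, Y. Monotonic properties of the least squares mean. \textit{Math. Ann.} \textbf{2011}, \emph{351}, 267--279.

\bibitem{MT} Mastroianni, G., Totik, V. Weighted polynomial inequalities with doubling and $A_\infty$ weights. \textit{Constr. Approx.} \textbf{2000}, \emph{16}, 37--71.

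\bibitem{McC} McCarthy, J.E. Geometric interpolation between Hilbert spaces. \textit{Ark. Mat.} \textbf{1992}, \emph{30}, 321--330.

\bibitem{NT} Nazarov, F., Treil, S. The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis. \textit{St. Petersburg Math. J.} \textbf{1997}, \emph{8}, 721--824.

\bibitem{NSV} Noutsos, D., Serra-Capizzano, S., Vassalos, P. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \textit{Theoret. Comput. Sci.} \textbf{2004}, \emph{315}, 557--579.

\bibitem{PW} Pusz, W., Woronowicz, S.L. Functional calculus for sesquilinear forms and the purification map. \textit{Rep. Math. Phys.} \textbf{1975}, \emph{8}, 159--170.

\bibitem{Serra} Serra-Capizzano, S. On the extreme eigenvalues of Hermitian (block) Toeplitz matrices. \textit{Linear Algebra Appl.} \textbf{1998}, \emph{270}, 109--129.

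\bibitem{Shn} Shneiberg, I.Ya. Spectral properties of linear operators in interpolation families of Banach spaces. \textit{Mat. Issled.} \textbf{1974}, \emph{9}, 214--229.

\bibitem{Stein} Stein, E.M. \textit{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}; Princeton University Press: Princeton, 1993.

\bibitem{TV} Treil, S., Volberg, A. Wavelets and the angle between past and future. \textit{J. Funct. Anal.} \textbf{1997}, \emph{143}, 269--308.

\bibitem{Vol} Volberg, A. Matrix $A_p$ weights via $S$-functions. \textit{J. Amer. Math. Soc.} \textbf{1997}, \emph{10}, 445--466.

\bibitem{WM} Wiener, N., Masani, P. The prediction theory of multivariate stochastic processes, I. \textit{Acta Math.} \textbf{1957}, \emph{98}, 111--150.

\end{thebibliography}
\end{document}
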